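\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\setdefaultenum{(i)}{}{}{}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\def\A{\mathcal{A}}
\def\F{\mathcal{F}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Risk{\mathcal{R}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\CVaR}{CVaR}

\title{Interim Risk under Terminal CVaR and Spectral Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when an optimal portfolio respects, at all earlier dates, a risk limit that is imposed only at maturity. For Conditional Value-at-Risk (CVaR) the answer is negative. In frictionless It\^o markets, complete or not, and under mild regularity conditions, a self-financing investor whose constraint binds exceeds the limit throughout an interval preceding maturity. Under position limits, the only alternative is a pathwise wealth floor. This disproves the interim discipline suggested by experiments of Hu, Pesenti and Shi, already in their complete-market benchmark. We then characterize the constraints that do provide such discipline. In a Black--Scholes market with Sharpe ratio $\theta$ and nontraded endowment risk of any size, the risk measure with spectrum $\phi$ is nondecreasing in time along every efficient strategy if and only if $\phi(u)\exp(2\theta\sqrt T\,\Phi^{-1}(u))$ is nonincreasing. The smallest such measure above CVaR weights the tail by the square of the pricing kernel. The proof rests on a Gaussian isoperimetric inequality for optimal wealth, whose constant depends neither on preferences nor on the amount of nontraded risk.
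\end{abstract}

\noindent\textbf{Keywords:} Interim risk; Conditional Value-at-Risk; Spectral risk measures; Incomplete markets; Gaussian isoperimetry

\vspace{0.5em}
\noindent\textbf{JEL Classification:} G11; G32; C61

\section{Introduction}

Risk limits are usually written for a fixed date. A fund is told how large its tail loss may be at the end of the year, and it is free to trade until then. The capital protected by the limit is needed throughout the year, however, since positions can be marked or liquidated at any time. It therefore matters whether a limit at maturity also controls earlier risk.

Continuous-time portfolio choice under a terminal risk limit was studied by Basak and Shapiro \cite{BS}. Complete-market problems involving CVaR \cite{RU} are solved in \cite{HJZ,Wei}. A second line of work imposes limits during the investment period as well, either continuously \cite{CHI,ABT} or at finitely many dates \cite{JKT}. Hu, Pesenti and Shi \cite{HPS} prove existence, strong duality and convergence of an algorithm for the terminal CVaR problem in incomplete markets. In all four of their numerical environments, the unconditional CVaR of wealth stays below the terminal limit at the reported intermediate dates. They suggest that, in these experiments, the terminal constraint may also discipline earlier risk taking.

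Such a property would be valuable, because one constraint would enforce a continuum of them. It can only be a consequence of optimality: no spectral risk measure has it for all strategies (Remark~\ref{rmk:inefficient}). In this paper we show that optimality works against CVaR, and we identify the spectral risk measures for which it gives the desired conclusion.

\paragraph{Contributions.}
We prove three main results.

First, a binding terminal CVaR limit is violated before maturity (Theorem~\ref{thm:violation}). For self-financing optimal wealth $W$ and limit $c$,
\[
\liminf_{t\uparrow T}\frac{\CVaR_\alpha(-W_t)-c}{T-t}>0 .
\]
The market may be incomplete and non-Markovian, with any number of assets. If positions are restricted, the sole exception is a strategy whose wealth never falls below $-c$. This exception does not occur in the complete-market benchmark of \cite{HPS}. Without position limits, the violation in that benchmark becomes arbitrarily large as risk aversion decreases.

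Second, we prove an isoperimetric inequality for Merton's problem with nontraded endowment risk (Theorem~\ref{thm:iso}). For a class of terminal costs whose optimizers are dense among all efficient strategies, the volatility $\sigma$, density $f_t$ and distribution function $F_t$ of optimal wealth satisfy
\[
\sigma(t,w)f_t(w)\ \ge\ t^{-1/2}\,\Phi'\bigl(\Phi^{-1}(F_t(w))\bigr),
\]
where $\Phi$ is the standard normal distribution function. The Bellman equation has no explicit solution in general, but it forces a curvature term of the optimal wealth process to be a perfect square.

Third, in the same market we characterize the spectral risk measures \cite{Acerbi} whose terminal value bounds their interim values along every efficient strategy (Theorem~\ref{thm:char}). The weight on bad outcomes must grow at least as fast as the square of the pricing kernel. The criterion is the same for every level of nontraded risk, and it yields a smallest modification of CVaR that enforces the CVaR limit at all dates (Corollary~\ref{cor:tilted}).

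Our question differs from time consistency \cite{KS}, which concerns conditional evaluations of one terminal payoff. We use several known ideas. Efficiency in the sense of stochastic orders goes back to \cite{DR,Dybvig}, and Proposition~\ref{prop:dense} is a density result in the spirit of \cite{ABB}. The fact that selling remote tail events improves CVaR underlies \cite{AB}. The passage from curvature to Gaussian isoperimetry is due to Bakry and Ledoux \cite{BL}. Without nontraded risk, the vanishing of our curvature term amounts to Black's equation for risk tolerance; see \cite{KZ}. To our knowledge, the curvature identity with nontraded risk and the three results above are new.

Section~\ref{sec:setup} describes the model, and Section~\ref{sec:violation} treats CVaR. Section~\ref{sec:iso} proves the isoperimetric inequality, which Section~\ref{sec:char} applies to spectral constraints. Section~\ref{sec:conclusion} summarizes the results and their scope.

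\section{Market Model and Risk-Constrained Portfolio Problem}\label{sec:setup}

Let $(\Omega,\F,\mathbb F,\P)$ satisfy the usual conditions on $[0,T]$, with $\F_0$ trivial, and write $\E_t=\E[\,\cdot\mid\F_t]$. Let $(B,B^\perp)$ be an $\mathbb F$-Brownian motion in $\R^m\times\R$. The filtration may be larger than the one they generate. The interest rate is zero, and positions are measured in units of volatility. For a square-integrable predictable process $\pi\in L^2_{\mathbb F}$, gains and wealth are
\begin{equation}\label{eq:wealth}
G^\pi_t=\int_0^t\pi_s^\top(\theta_s\,ds+dB_s),\qquad W^\pi_t=w_0+G^\pi_t+\beta B^\perp_t ,
\end{equation}
where $\beta\ge0$ is the volatility of the nontraded endowment. With one stock, $\theta$ is its Sharpe ratio and $\pi$ is the dollar position times its volatility.

\begin{assumption}[Market price of risk]\label{ass:market}
The process $\theta$ is predictable, and $0<\underline\theta\le|\theta_t|\le\overline\theta$ for constants $\underline\theta,\overline\theta$.
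\end{assumption}

The pricing kernel is the stochastic exponential $\xi=\mathcal E(-\int\theta^\top dB)$, and we set $d\Q=\xi_T\,d\P$. Since $\xi_T$ has moments of all real orders, every $G^\pi$ is a $\Q$-martingale. Throughout, $C$ denotes a constant that may change from line to line. As in \cite[proofs of Propositions 3.3 and 3.5]{HPS},
\begin{equation}\label{eq:norms}
C^{-1}\|\pi\|_{L^2_{\mathbb F}}\le\|G^\pi_T\|_2\le\sup_t\|G^\pi_t\|_2\le C\|\pi\|_{L^2_{\mathbb F}} .
\end{equation}
The first inequality follows from $\frac{d}{dt}\E[(G_t^\pi)^2]\ge-2\overline\theta^2\E[(G_t^\pi)^2]+\frac12\E|\pi_t|^2$.

A \emph{spectrum} is a nonnegative, nonincreasing, right-continuous function $\phi\in L^2(0,1)$ with integral one. The risk of a wealth $X\in L^2$ with quantile function $Q_X$ is
\[
\Risk_\phi(X)=-\int_0^1\phi(u)Q_X(u)\,du .
\]
This functional is convex, Lipschitz on $L^2$, and nondecreasing in the convex order $\preceq_{\rm cx}$. For $\alpha\in(0,1)$, the spectrum $\one_{(0,1-\alpha)}/(1-\alpha)$ gives
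\begin{equation}\label{eq:dual}
\CVaR_\alpha(-X)=\max\Bigl\{-\tfrac1{1-\alpha}\E[YX]:\ 0\le Y\le1,\ \E Y=1-\alpha\Bigr\}.
\end{equation}
We write $I=\Phi'\circ\Phi^{-1}$, with $I(1)=0$. Then $\kappa_\alpha=I(1-\alpha)/(1-\alpha)$ is the CVaR of a standard normal variable.

The CVaR-constrained problem is
\begin{equation}\label{eq:P}
\inf_{\pi\in\A}\ J(\pi):=\E\Bigl[\frac\gamma2\int_0^T|\pi_t|^2dt+g(W_T^\pi)\Bigr]
\quad\text{subject to}\quad\CVaR_\alpha(-W^\pi_T)\le c,\tag{P}
\end{equation}
where $\gamma\ge0$ and $\A=\{\pi\in L^2_{\mathbb F}:\pi_t\in A_t\text{ a.e.}\}$.

\begin{assumption}[Costs and positions]\label{ass:cost}
For some $\underline w\in[-\infty,w_0)$, the cost $g$ is convex and $C^2$ with $g'<0$ on $(\underline w,\infty)$, and it equals $+\infty$ elsewhere. The sets $A_t\subset\R^m$ are convex, possibly random, and contain $\varepsilon\theta_t$ for all $\varepsilon\in[0,\varepsilon_0]$, where $\varepsilon_0>0$ is a constant.
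\end{assumption}

\begin{assumption}[Binding constraint]\label{ass:binding}
Some strategy in $\A$ has finite cost and satisfies the constraint strictly. Problem \eqref{eq:P} has an optimizer $\pi$, and $J(\pi)>\inf_\A J$.
\end{assumption}

The zero strategy is strictly feasible whenever $c>-w_0$. Expected utility maximization corresponds to $\gamma=0$. By the \emph{benchmark} we mean the complete-market model of \cite[Section 5.1]{HPS}. There $m=1$, $\beta=0$, $\theta>0$ is constant, $\mathbb F$ is generated by $B$, $\gamma>0$ and $g(w)=-w$. Its action set is a fixed closed interval $A\ni0$ with $\overline\pi:=\sup A\in(0,\infty]$. In the benchmark, $J$ is strongly convex, so a feasible problem has a unique optimizer.

\section{Interim Violation of a Binding CVaR Constraint}\label{sec:violation}

In this section $\beta=0$, and Assumptions~\ref{ass:market}--\ref{ass:binding} hold. We write $W=W^\pi$ for optimal wealth, $\tau=T-t$ and $\Delta_t=W_T-W_t$. Since $\E_t[\xi_T\Delta_t]=0$, the Cauchy--Schwarz inequality gives
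\begin{equation}\label{eq:sharpe}
|\E_t\Delta_t|=\bigl|\E_t[(1-\xi_T/\xi_t)\Delta_t]\bigr|\le C\sqrt\tau\,(\E_t\Delta_t^2)^{1/2}.
\end{equation}

The mechanism is as follows. Volatility raises CVaR only by moving wealth across the tail quantile, whereas risk premia earned inside the tail lower it. Near maturity the investor stops trading at the quantile but keeps trading below it. CVaR therefore approaches its terminal value from above.

\subsection{Optimality Conditions}

\begin{proposition}[Conditional optimality]\label{prop:opt}
Let $q$ be a $(1-\alpha)$-quantile of $W_T$. Then $q>\underline w$, and there are $\Lambda>0$ and an $\F_T$-measurable $Y\in[0,1]$ such that
\begin{equation}\label{eq:Y}
\E Y=1-\alpha,\qquad\E[YW_T]=-(1-\alpha)c,\qquad\one_{\{W_T<q\}}\le Y\le\one_{\{W_T\le q\}}.
\end{equation}
After any stopping time $S$, the strategy $\pi$ minimizes the conditional cost $\E_S[\frac\gamma2\int_S^T|\pi_t|^2dt+\widetilde g(W_T)]$ among all admissible continuations, for each of the terminal costs
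\[
\widetilde g(w)=g(w)-\Lambda Yw\qquad\text{and}\qquad\widetilde g(w)=\Psi(w):=g(w)+\Lambda(q-w)^+ .
\]
In particular,
\begin{gather}
\E_S\Bigl[\frac\gamma2\int_S^T|\pi_t|^2dt+\Psi(W_T)\Bigr]\le\Psi(W_S),\label{eq:stop}\\
\E_S\Delta_S\ge0,\qquad\Lambda\,\E_S[Y\Delta_S]\ge g'(W_S)\,\E_S\Delta_S .\label{eq:drift}
\end{gather}
\end{proposition}

\begin{proof}
Finiteness of $J(\pi)$ gives $W_T>\underline w$. Hence $q>\underline w$, and $W_S>\underline w$ because $W$ is a $\Q$-martingale. By strict feasibility and Lagrange duality, $\pi$ minimizes $J+\lambda\CVaR_\alpha(-W_T)$ over $\A$ for some $\lambda\ge0$ satisfying complementary slackness. As the constraint binds, $\lambda>0$ and $\CVaR_\alpha(-W_T)=c$. Put $\Lambda=\lambda/(1-\alpha)$.

The CVaR term is convex and continuous on $L^2_{\mathbb F}$. The sum and chain rules for subdifferentials therefore give a maximizer $Y$ in \eqref{eq:dual}, for $X=W_T$, such that $\pi$ minimizes $J-\Lambda\E[YW_T]$. Every maximizer satisfies \eqref{eq:Y}. Since $(q-w)^+\ge Y(q-w)$, with equality at $w=W_T$, the strategy $\pi$ is also optimal for $\Psi$.

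A continuation may be substituted on any event in $\F_S$, which gives the conditional statements. Comparison with the zero continuation yields \eqref{eq:stop} and $\Lambda\E_S[Y\Delta_S]\ge\E_Sg(W_T)-g(W_S)$. Since $g$ and $\Psi$ are convex and strictly decreasing, \eqref{eq:drift} follows.
\end{proof}

We need one moment estimate, which is automatic in the main cases of interest.

\begin{assumption}\label{ass:moment}
$\E[\Delta_t^4]\le C\tau^2$ for all $t\in[0,T]$.
\end{assumption}

\begin{proposition}\label{prop:moment}
Assumption~\ref{ass:moment} holds under each of the following conditions:
\begin{enumerate}
\item the sets $A_t$ are uniformly bounded;
\item $\gamma>0$ and $g'$ is bounded, as in the benchmark;
\item $\underline w=-\infty$ and $g''\ge|g'|/r_0$ for some $r_0>0$, as for exponential utility.
\end{enumerate}
\end{proposition}

\begin{proof}
Case (i) follows from the Burkholder--Davis--Gundy inequality.

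In case (ii), put $V_s=\E_s\int_s^T|\pi_r|^2dr$. For $s\ge t$, \eqref{eq:stop} and convexity give $\frac\gamma2V_s\le C\E_s\Delta_s\le C\sqrt{\tau V_s}$, so $V_s\le C\tau$. Hence
$\E(\int_t^T|\pi_s|^2ds)^2=2\E\int_t^T|\pi_s|^2V_s\,ds\le C\tau^2$,
and we conclude as in case (i).

In case (iii), let $r=r_0(1+\Lambda/|g'(q)|)$. Then $|\Psi'(w)|e^{w/r}$ is nonincreasing, where $\Psi'$ is the right derivative. Thus $\Psi(w+x)-\Psi(w)\ge r|\Psi'(w)|(e^{-x/r}-1)$, and \eqref{eq:stop} gives $\E_Se^{-\Delta_S/r}\le1$. For $S\ge t$, the variable $V=\Delta_S/r+\log(\xi_T/\xi_S)$ therefore satisfies
\[
\E^\Q_S[e^{-V}-1+V]\le\E^\Q_S\log(\xi_T/\xi_S)\le\overline\theta^2\tau/2 .
\]
Since $e^{-v}-1+v\ge e^{-1}\min\{v^2,|v|\}$ and $\E^\Q_S|\log(\xi_T/\xi_S)|\le C\sqrt\tau$, we obtain $\E^\Q_S|\Delta_S|\le C\sqrt\tau$. This bounds the ${\rm BMO}_1$ norm of the continuous $\Q$-martingale $W_{\cdot\vee t}-W_t$. All ${\rm BMO}_p$ norms of such martingales are equivalent \cite[Chapter 2]{Kaz}, so $\E^\Q\Delta_t^8\le C\tau^4$. The Cauchy--Schwarz inequality completes the proof.
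\end{proof}

\subsection{Behavior near the Quantile}

Terminal wealth may have an atom at $q$. The next result shows that wealth is almost motionless on its way to the atom.

\begin{proposition}\label{prop:atom}
Under Assumption~\ref{ass:moment}, $\E[\Delta_t^2\one_{\{W_T=q\}}]=o(\tau)$ as $t\uparrow T$.
\end{proposition}

\begin{proof}
Let $\Gamma=\{W_T=q\}$ and $\Gamma_t=\{\P(\Gamma\mid\F_t)>1/2\}$. Continuity of $W$ gives $\Gamma\in\F_{T-}$, so $\P(\Gamma\triangle\Gamma_t)\to0$ by martingale convergence. On $\Gamma_t$ we have $|W_t-q|^4\le2\E_t\Delta_t^4$. Hence $\one_{\Gamma_t}(W_T-q)$ has $L^4$ norm $O(\sqrt\tau)$. It vanishes outside $\Gamma_t\setminus\Gamma$, so its $L^2$ norm is $o(\sqrt\tau)$. Bounding the conditional variance of $W_T$ by $\E_t(W_T-q)^2$ and using \eqref{eq:sharpe},
\[
\E[\one_{\Gamma_t}\Delta_t^2]\le\E[\one_{\Gamma_t}(W_T-q)^2]+\E[(\E_t\Delta_t)^2]=o(\tau).
\]
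Finally, $\E[\one_{\Gamma\setminus\Gamma_t}\Delta_t^2]=o(\tau)$ by the Cauchy--Schwarz inequality.
\end{proof}

We next show that the investor does not insure the tail completely.

\begin{proposition}[Absence of a floor]\label{prop:floor}
If $A_t\equiv\R^m$, or in the benchmark, $\P(W_T<q)>0$.
\end{proposition}

\begin{proof}
Suppose that $W_T\ge q$, so that $W_t\ge q$ for all $t$. The martingale $M_t=\E_t[\Lambda Y-g'(W_T)]$ takes values in $(0,\overline M]$, where $\overline M=\Lambda+|g'(q)|$. Define $\zeta\in L^2_{\mathbb F}$ by $d\langle M,B\rangle_t=\zeta_t\,dt$. Integration by parts gives
\begin{equation}\label{eq:parts}
\E[M_TG^h_T]=\E\int_0^Th_t^\top(M_t\theta_t+\zeta_t)\,dt,\qquad h\in L^2_{\mathbb F}.
\end{equation}
We claim that, for some constant $K\ge0$,
\begin{equation}\label{eq:claim}
\theta^\top\zeta\le K\theta^\top\pi-M|\theta|^2\qquad dt\otimes d\P\text{-a.e.}
\end{equation}

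Let $A_t\equiv\R^m$, and take $h$ such that $h$ and $G^h$ are bounded. Since $W_T\ge q>\underline w$, we may differentiate $J-\Lambda\E[YW_T]$ in the direction $h$. This gives $\E[M_TG_T^h]=\gamma\E\int_0^T\pi_t^\top h_t\,dt$. By \eqref{eq:parts} and localization, $\zeta=\gamma\pi-M\theta$, which is \eqref{eq:claim} with $K=\gamma$.

In the benchmark, $M_T=1+\Lambda Y$, and $\pi$ minimizes $\E[\frac\gamma2\int_0^T\pi_t^2dt-M_TG_T^\pi]$. By \eqref{eq:parts}, $\pi$ is the projection of $(M\theta+\zeta)/\gamma$ onto $A$. We show that $\pi\zeta\le0$. Fix $t$, take two paths of $B$ on $[0,t]$, and continue both with the same Brownian increments. Mark the second by a prime. For almost every pair of paths, each continuation is at least as good as the other in its own conditional problem. Adding these two inequalities gives
\[
\E[(M_T-M_T')(\Delta_t-\Delta_t')]\ge0,
\]
where the expectation is over the later increments. By \eqref{eq:Y}, $(M_T-M'_T)(W_T-W'_T)\le0$. Subtraction yields $(M_t-M_t')(W_t-W_t')\le0$.

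The law of $(W_t,M_t)$ is thus supported on a nonincreasing set, and for $s<t$,
\[
\E_s[(W_t-W_s)(M_t-M_s)]=\operatorname{Cov}(W_t,M_t\mid\F_s)\le0 .
\]
Summing over refining partitions shows that $\int_0^\cdot\pi_t\zeta_t\,dt$ is a supermartingale. It is continuous and of finite variation, so $\pi\zeta\le0$. Where $\pi<\overline\pi$, the projection formula gives $\zeta\le\gamma\pi-M\theta$. In particular $\pi\ge0$, since $\pi<0$ would force $\zeta<0$. Where $\pi=\overline\pi$, we have $\zeta\le0$. Hence \eqref{eq:claim} holds with $K=\max\{\gamma,\overline M\theta/\overline\pi\}$.

Now let $n\ge2$ and $d\P^n=\mathcal E(-n\int\theta^\top dB)_T\,d\P$. Under $\P^n$, the drifts of $M$ and $W$ are $-n\theta^\top\zeta$ and $-(n-1)\theta^\top\pi$. By \eqref{eq:claim}, the process
\[
X=M-\frac{nK}{n-1}(W-q)\le\overline M
\]
has drift at least $n\underline\theta^2M$. Localization and Fatou's lemma give
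\begin{equation}\label{eq:growth}
\overline M\ge\E^n[X_t]\ge X_0+n\underline\theta^2\int_0^t\E^n[M_s]\,ds .
\end{equation}
If $K=0$, then $X=M$ and $\overline M\ge M_0e^{n\underline\theta^2T}$, which fails for large $n$.

If $K>0$, then $X_0\ge-2K(w_0-q)$, and \eqref{eq:growth} bounds $\E^n[W_t-q]$ uniformly in $n$ and $t$. So there is a constant $R$ with $\P^n(W_t\le R)\ge1/2$. Since $W$ is a $\Q$-martingale, the Cauchy--Schwarz inequality gives $\E_t\sqrt{W_T-q}\le C\sqrt{W_t-q}$. On $\{W_t\le R\}$ we therefore have $\P(W_T\le R'\mid\F_t)\ge1/2$ for a constant $R'$, and hence $M_t\ge|g'(R')|/2$. Thus $\E^n[M_t]\ge|g'(R')|/4$, and \eqref{eq:growth} again fails for large $n$.
\end{proof}

\subsection{Violation before Maturity}

\begin{theorem}[Interim violation]\label{thm:violation}
Let $\beta=0$, and suppose that Assumptions~\ref{ass:market}--\ref{ass:binding} and~\ref{ass:moment} hold. Then either $W_t\ge-c$ almost surely for all $t$, or
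\begin{equation}\label{eq:violation}
\liminf_{t\uparrow T}\frac{\CVaR_\alpha(-W_t)-c}{T-t}>0 .
\end{equation}
If $A_t\equiv\R^m$, or in the benchmark, \eqref{eq:violation} always holds.
\end{theorem}

\begin{proof}
If $\P(W_T<q)=0$, then \eqref{eq:Y} gives $q=-c$, and the first alternative holds. By Proposition~\ref{prop:floor}, it suffices to prove \eqref{eq:violation} when $\P(W_T<q)>0$. Using $Y$ in \eqref{eq:dual} for $X=W_t$, we obtain
\begin{equation}\label{eq:lower}
(1-\alpha)\bigl(\CVaR_\alpha(-W_t)-c\bigr)\ge\E[Y\Delta_t].
\end{equation}

We first bound the expected gain inside the tail from below. Choose compact intervals $H,H'\subset(\underline w,q)$ with $H\subset\operatorname{int}H'$ and $\P(W_T\in\operatorname{int}H)>0$. Fix $\varepsilon\in(0,\varepsilon_0]$ with $(\gamma+\max_{H'}g'')\varepsilon\le\Lambda$. On $\{W_t\in H\}$, consider the continuation that holds $\varepsilon\theta$ until wealth leaves $H'$ and then stops trading. For small $\tau$, its expected trading time is at least $\tau/2$. Since $\Psi'\le-\Lambda$ on $H'$, It\^o's formula shows that its conditional cost is at most $\Psi(W_t)-\Lambda\varepsilon\underline\theta^2\tau/4$. The conditional cost of $\pi$ is at least $\Psi(W_t)+\Psi'(W_t)\E_t\Delta_t$. Proposition~\ref{prop:opt} therefore gives $c_0>0$ such that, for small $\tau$,
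\begin{equation}\label{eq:gain}
\E_t\Delta_t\ge c_0\tau\qquad\text{on }\{W_t\in H\}.
\end{equation}

Let $0<\delta<q-\max H$ and $D=\{|W_t-q|\le\delta\}$. Outside $D$, we have $Y=\one_{\{W_t<q\}}$ unless $|\Delta_t|\ge\delta$. By \eqref{eq:drift}, \eqref{eq:gain} and Assumption~\ref{ass:moment},
\[
\E[\one_{D^c}Y\Delta_t]\ge c_0\tau\,\P(W_t\in H)-C\tau^2/\delta^3 .
\]
On $D$ we have $|g'(W_t)|\le|g'(\max H)|$. Hence \eqref{eq:drift} and \eqref{eq:sharpe} give
\[
\E[\one_DY\Delta_t]\ge-C\sqrt\tau\,\bigl(\E[\one_D\Delta_t^2]\bigr)^{1/2},
\]
with $C$ independent of $\delta$. Put $e(\delta)=\P(0<|W_T-q|\le2\delta)$. The event $D$ is covered by $\{W_T=q\}$, $\{0<|W_T-q|\le2\delta\}$ and $\{|\Delta_t|\ge\delta\}$. By Proposition~\ref{prop:atom},
\[
\E[\one_D\Delta_t^2]\le o(\tau)+C\tau\,e(\delta)^{1/2}+C\tau^2/\delta^2 .
\]
Combining these estimates,
\[
\liminf_{t\uparrow T}\tau^{-1}\E[Y\Delta_t]\ge c_0\,\P(W_T\in\operatorname{int}H)-Ce(\delta)^{1/4}.
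\]
Since $e(\delta)\to0$ as $\delta\downarrow0$, the result follows from \eqref{eq:lower}.
\end{proof}

The violation survives a small amount of nontraded risk, and it need not be small.

\begin{corollary}\label{cor:benchmark}
In the benchmark, the following statements hold.
\begin{enumerate}
\item Under Assumption~\ref{ass:binding}, add a nontraded endowment $\beta B^\perp$ and enlarge the filtration accordingly. For all sufficiently small $\beta>0$, the optimizer violates the limit at some $t<T$.
\item Let $A=\R$ and $\theta\sqrt T<\kappa_\alpha$. There is $t<T$ such that, for every fixed $c$, optimal wealth satisfies $\lim_{\gamma\downarrow0}\gamma\CVaR_\alpha(-W_t)>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
At $\beta=0$, the enlargement does not change the optimizer, since averaging a strategy over $B^\perp$ increases neither the cost nor the risk. Near a strictly feasible problem, the optimizer is continuous in $(c,\beta)$ as an element of $L^2_{\mathbb F}$. Indeed, $J$ does not depend on these parameters, and the constraint function is Lipschitz in them, uniformly in $\pi$. Mixing an optimizer with a small proportion of a strictly feasible strategy makes it feasible for nearby parameters. Doing this in both directions shows that the optimal values converge, and strong convexity then gives convergence of the optimizers. Part (i) follows from \eqref{eq:norms} and Theorem~\ref{thm:violation}.

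For (ii), $h=\gamma\pi$ minimizes $\E[\frac12\int_0^Th_t^2dt-G_T^h]$ subject to $\CVaR_\alpha(-G_T^h)\le\gamma(c+w_0)$. Consider the limiting problem with right-hand side zero. The attainable gain $\Q(B_T<y)-\one_{\{B_T<y\}}$ has risk $\P(B_T<y)/(1-\alpha)-\Q(B_T<y)<0$ when $y$ is sufficiently negative. So this problem is strictly feasible. Its constraint binds, because the unconstrained optimizer $h=\theta$ has risk $\theta\sqrt T(\kappa_\alpha-\theta\sqrt T)>0$. By Theorem~\ref{thm:violation}, its optimizer has strictly positive risk at some $t<T$. Continuity completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:violation} applies to the binding calibration $c=-0.94$, $w_0=1$ of \cite[Section 5.1]{HPS}. It concerns the exact optimizer. The policy reported there is computed on a grid and has terminal CVaR $-0.9406$, so a small violation need not appear in that experiment.
\end{remark}

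\section{Isoperimetric Inequality for Optimal Wealth}\label{sec:iso}

In this section and the next, $m=1$, $\theta>0$ is constant, $\beta\ge0$ is arbitrary, and all $\pi\in L^2_{\mathbb F}$ are admissible. We consider preferences over terminal wealth.

\subsection{Efficient and Regular Strategies}

A strategy $\pi$ is \emph{efficient} if no other strategy $\pi'$ satisfies $W^{\pi'}_T\preceq_{\rm cx}W^\pi_T$. Let $g$ be lower semicontinuous, convex, and strictly convex on its domain. Then every optimizer, with finite cost, of
\begin{equation}\label{eq:Pphi}
\inf_\pi\ \E[g(W_T^\pi)]\quad\text{subject to}\quad\Risk_\phi(W_T^\pi)\le c\tag{P$_\phi$}
\end{equation}
is efficient. Indeed, such a $\pi'$ would also be optimal, and the optimizer is unique by strict convexity and \eqref{eq:norms}. The same holds with no constraint, or with several spectral constraints at maturity.

A cost $g\in C^\infty(\R)$ is \emph{regular} if $g''-1$ is nonnegative and compactly supported. By \eqref{eq:norms}, $\E[g(W_T^\pi)]$ then has a unique minimizer, which we call a \emph{regular strategy}. It is characterized by
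\begin{equation}\label{eq:foc}
\E[g'(W_T^\pi)G^h_T]=0\qquad\text{for all }h\in L^2_{\mathbb F}.
\end{equation}

\begin{proposition}[Approximation]\label{prop:dense}
Every efficient strategy is a limit in $L^2_{\mathbb F}$ of regular strategies. Moreover, for a fixed regular cost, the minimizer for $\beta>0$ converges in $L^2_{\mathbb F}$ to the minimizer for $\beta=0$ as $\beta\downarrow0$.
\end{proposition}

\begin{proof}
By \eqref{eq:norms}, the attainable terminal wealths form a closed affine subspace $\mathcal X$ of $L^2$, and it suffices to prove convergence there. Let $X^\star\in\mathcal X$ be efficient. Let $(\psi_j)$ enumerate the functions $x$ and $-x$ and the mollifications of $(y-x)^+$ at scales $1/i$, for rational $y$ and $i\in\mathbb N$. Put $d_j(X)=\E\psi_j(X)-\E\psi_j(X^\star)$. If $d_j(X)\le0$ for all $j$, then $X\preceq_{\rm cx}X^\star$.

Let $X_n$ minimize the continuous, convex and coercive functional
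\[
\tfrac12\E[X^2]+n\sum_{j\le n}\bigl(d_j(X)^+\bigr)^2
\]
over $\mathcal X$. Its first-order condition is \eqref{eq:foc} for the regular cost $x^2/2+2n\sum_{j\le n}d_j(X_n)^+\psi_j(x)$. Comparison with $X^\star$ gives $\|X_n\|_2\le\|X^\star\|_2$ and $d_j(X_n)^+\to0$ for each $j$. Each $d_j$ is weakly lower semicontinuous, so efficiency forces every weak limit point of $(X_n)$ to equal $X^\star$. Weak convergence and the norm bound imply strong convergence.

For the second statement, let $X^\beta$ be the optimal terminal wealth. Since $X^\beta-X^0-\beta B_T^\perp$ is a trading gain, \eqref{eq:foc} gives
\[
\|X^\beta-X^0\|_2^2\le\E\bigl[(g'(X^\beta)-g'(X^0))\beta B_T^\perp\bigr]\le\beta\sqrt T\,\|g''\|_\infty\|X^\beta-X^0\|_2 .\qedhere
\]
\end{proof}

\subsection{Feedback Form and Curvature}

Fix a regular cost $g$ and $\beta>0$. We use marginal cost $p$ as the state variable. The function $k$ below plays the role of the second wealth derivative of the value function.

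\begin{proposition}[Feedback form]\label{prop:feedback}
There is a smooth function $k$ on $[0,T]\times\R$, bounded between positive constants and with $(1+|p|)k_p$ bounded, such that $k(T,\cdot)=g''\circ(g')^{-1}$ and
\begin{equation}\label{eq:k}
\partial_tk+\tfrac12\Sigma^2k_{pp}=\theta^2\frac{(k-pk_p)^2}{k},\qquad\Sigma:=\sqrt{\theta^2p^2+\beta^2k^2}.
\end{equation}
The regular strategy and its wealth are $\pi_t=-\theta P_t/k(t,P_t)$ and $W_t=w(t,P_t)$, where $w$ is smooth, $w_p=1/k$, and
\begin{equation}\label{eq:Pdyn}
dP_t=-\theta P_t\,dB_t+\beta k(t,P_t)\,dB_t^\perp,\qquad w(0,P_0)=w_0 .
\end{equation}
\end{proposition}

\begin{proof}
Substitute $k(T-\tau,\sinh y)=\exp(v(\tau,y)-\theta^2\tau)$. Equation \eqref{eq:k} becomes
\begin{gather*}
\partial_\tau v=D_0\,(v_{yy}+v_y^2-v_y\tanh y)+\theta^2(2v_y\tanh y-v_y^2\tanh^2y),\\
D_0=\tfrac12\bigl(\theta^2\tanh^2y+\beta^2e^{2v-2\theta^2\tau}\cosh^{-2}y\bigr),
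\end{gather*}
with $v(0,\cdot)\in C_c^\infty(\R)$. Modify the function $e^{2v}$ smoothly outside the range of $v(0,\cdot)$, so that it is positive, and constant near $\pm\infty$. The equation then has the form
\[
\partial_\tau v=D_0v_{yy}+D_1v_y+D_2v_y^2,
\]
where the coefficients $D_i(\tau,y,v)$ and all their derivatives are bounded and $\inf D_0>0$. Such a Cauchy problem has a solution on $[0,T]\times\R$ that is bounded together with all its derivatives, by \cite[Theorem V.8.1]{LSU} and the Schauder estimates \cite[Theorem IV.5.1]{LSU}. By the maximum principle, $v$ stays in the range of $v(0,\cdot)$, so the modification is inactive. This gives $k$.

Equation \eqref{eq:k} is equivalent to $\partial_t(1/k)=-\frac12(\theta^2p^2/k-\beta^2k)_{pp}$. Define $w$ by
\[
w(T,\cdot)=(g')^{-1},\qquad\partial_tw=-\tfrac12(\theta^2p^2/k-\beta^2k)_p .
\]
Then $w_p=1/k$ and $\partial_tw+\frac12\Sigma^2w_{pp}=-\theta^2p/k$. The coefficients of \eqref{eq:Pdyn} are Lipschitz, so $P$ is a square-integrable martingale. With $\pi=-\theta P/k$, It\^o's formula gives
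\[
dw(t,P_t)=\pi_t(\theta\,dt+dB_t)+\beta\,dB_t^\perp .
\]
Thus $W^\pi_t=w(t,P_t)$ and $g'(W_T^\pi)=P_T$. Integration by parts gives $\E[P_TG^h_T]=0$ for all $h$, which is \eqref{eq:foc}.
\end{proof}

Since $w(t,\cdot)$ is an increasing diffeomorphism of $\R$, we may write $\pi_t=\pi(t,W_t)$. The volatility of wealth is $\sigma=\sqrt{\pi^2+\beta^2}=\Sigma/k$.

\begin{theorem}[Isoperimetric inequality]\label{thm:iso}
Let $\beta>0$, and let $W$ be the wealth of a regular strategy. For $t\in(0,T]$, $W_t$ has a positive density $f_t$, jointly continuous in time and wealth. If $F_t$ is its distribution function, then
\begin{equation}\label{eq:iso}
\sigma(t,x)f_t(x)\ge\frac{I(F_t(x))}{\sqrt t},\qquad x\in\R .
\end{equation}
\end{theorem}

\begin{proof}
Differentiating $\Sigma^2=\theta^2p^2+\beta^2k^2$ gives
\[
\Sigma\,\partial_t\Sigma=\beta^2k\,\partial_tk,\qquad
\Sigma\,\Sigma_{pp}=\beta^2kk_{pp}+\frac{\theta^2\beta^2(k-pk_p)^2}{\Sigma^2}.
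\]
Together with \eqref{eq:k}, this yields the key identity
\begin{equation}\label{eq:curvature}
\Sigma\Bigl(\partial_t\Sigma+\tfrac12\Sigma^2\Sigma_{pp}\Bigr)=\tfrac32\,\theta^2\beta^2(k-pk_p)^2 .
\end{equation}

Let $\ell(t,p)=\int_0^p\Sigma(t,y)^{-1}dy$. As $\Sigma$ is comparable to $1+|p|$, the map $\ell(t,\cdot)$ is a diffeomorphism of $\R$. By \eqref{eq:Pdyn}, $dP=\Sigma\,d\widetilde B$ for a Brownian motion $\widetilde B$. Hence $X_t=\ell(t,P_t)$ satisfies
\[
dX_t=b(t,X_t)\,dt+d\widetilde B_t,\qquad b(t,\ell(t,p))=\partial_t\ell(t,p)-\tfrac12\Sigma_p(t,p).
\]
By \eqref{eq:curvature},
\[
b_x=\Sigma\,\bigl(\partial_t\ell-\tfrac12\Sigma_p\bigr)_p=-\frac32\,\frac{\theta^2\beta^2(k-pk_p)^2}{\Sigma^2}\in[-C,0].
\]
The law of $X_t$ solves a uniformly parabolic Fokker--Planck equation with smooth coefficients. For $t>0$ it therefore has a jointly smooth density, which is positive by the strong maximum principle. The variable $X_t$ is an increasing function of $W_t$ with derivative $k/\Sigma=1/\sigma$. So its density at the corresponding point is $\sigma f_t$.

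Consider the Euler scheme for $X$ on $[0,t]$ with $n$ equal steps. For large $n$, each map $x\mapsto x+b(s,x)t/n$ has derivative in $[0,1]$. The final value $X^{(n)}$ is thus a function of $n$ independent standard normal variables whose partial derivatives are bounded by $\sqrt{t/n}$. This function is $\sqrt t$-Lipschitz. The Gaussian isoperimetric inequality \cite{Borell} states that the $r$-neighborhood of a set of Gaussian measure $u$ has measure at least $\Phi(\Phi^{-1}(u)+r)$. Consequently, for $\delta>0$,
\[
\P(X^{(n)}\le x+\delta)\ge\Phi\Bigl(\Phi^{-1}\bigl(\P(X^{(n)}\le x)\bigr)+\delta/\sqrt t\Bigr).
\]
The Euler scheme converges in law, so $X_t$ satisfies the same inequality. Differentiating at $\delta=0$ gives \eqref{eq:iso}.
\end{proof}

\section{Self-Enforcing Risk Constraints}\label{sec:char}

We call $\Risk_\phi$ \emph{self-enforcing} if $\Risk_\phi(W^\pi_t)\le\Risk_\phi(W_T^\pi)$ for every efficient $\pi$ and every $t\le T$. In that case, an optimizer of \eqref{eq:Pphi} also solves the problem in which the limit is imposed at all dates.

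\subsection{Characterization}

For a spectrum $\phi$, let $\nu$ be the measure on $(0,1]$ defined by $\phi(u)=\nu((u,1])$.

\begin{proposition}[Evolution of risk]\label{prop:evolution}
Let $\beta>0$ and let $\pi$ be regular. Write $\widehat\pi_r(u)$ and $\widehat\sigma_r(u)$ for the values of $\pi(r,\cdot)$ and $\sigma(r,\cdot)$ at $Q_{W_r}(u)$. Then, for $0<s<t\le T$,
\begin{equation}\label{eq:evolution}
\Risk_\phi(W_t)-\Risk_\phi(W_s)\ge\int_s^t\Bigl[\frac1{2\sqrt r}\int_{(0,1)}I(u)\widehat\sigma_r(u)\,\nu(du)-\theta\int_0^1\phi(u)\widehat\pi_r(u)\,du\Bigr]dr .
\end{equation}
\end{proposition}

\begin{proof}
Let $U(r,x)=\E(x-W_r)^+$. Applying It\^o's formula to $\int\chi(x)(x-W_r)^+dx$ for $\chi\in C_c^\infty(\R)$ shows that
\[
\partial_rU(r,x)=\tfrac12\sigma(r,x)^2f_r(x)-\theta\,\E[\pi_r\one_{\{W_r<x\}}].
\]
The identity holds pointwise for $r>0$, because the right-hand side is jointly continuous. For $u\in(0,1)$, put
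\[
L_r(u)=-\int_0^uQ_{W_r}(v)\,dv=\min_x\{U(r,x)-ux\}.
\]
The minimizer $Q_{W_r}(u)$ is unique and continuous in $r$. The envelope theorem and \eqref{eq:iso} give
\[
\partial_rL_r(u)\ge\frac{I(u)\widehat\sigma_r(u)}{2\sqrt r}-\theta\int_0^u\widehat\pi_r(v)\,dv .
\]
For $u=1$, we have $\partial_rL_r(1)=-\theta\int_0^1\widehat\pi_r(v)\,dv$. Integrate over $r$, and then against $\nu$, using $\Risk_\phi(W_r)=\int L_r(u)\,\nu(du)$. The order of integration may be exchanged, since the first term is nonnegative and $\phi$ and $\pi$ are square integrable.
\end{proof}

\begin{theorem}[Self-enforcing spectra]\label{thm:char}
Let $a=2\theta\sqrt T$. For every $\beta\ge0$ and every spectrum $\phi$, the following are equivalent:
\begin{enumerate}
\item $\Risk_\phi$ is self-enforcing;
\item $t\mapsto\Risk_\phi(W_t^\pi)$ is nondecreasing on $[0,T]$ for every efficient $\pi$;
\item $u\mapsto\phi(u)\exp(a\,\Phi^{-1}(u))$ is nonincreasing on $(0,1)$.
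\end{enumerate}
\end{theorem}

In the state where $B_T$ has rank $u$, the pricing kernel $\xi_T$ is proportional to $\exp(-\frac a2\Phi^{-1}(u))$. Condition (iii) therefore says that $\phi/\xi_T^2$ does not decrease as outcomes worsen. The spectrum for which this ratio is constant is Wang's transform \cite{Wang} with parameter $a$.

\begin{proof}
Suppose that (iii) holds. Since $(\Phi^{-1})'=1/I$, it is equivalent to the inequality
\[
I(u)\,\nu(du)\ge a\,\phi(u)\,du
\]
between measures on $(0,1)$. Moreover, $a/(2\sqrt r)\ge\theta$ and $\widehat\sigma_r\ge|\widehat\pi_r|$. The integrand in \eqref{eq:evolution} is thus nonnegative. By continuity at $s=0$, risk is nondecreasing on $[0,T]$ for every regular strategy when $\beta>0$. Proposition~\ref{prop:dense}, \eqref{eq:norms} and the $L^2$ continuity of $\Risk_\phi$ extend this first to regular strategies with $\beta=0$, and then to all efficient strategies. This proves (ii), which implies (i).

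We next prove that (i) implies (iii) when $\beta=0$. For $y\in\R$, consider the digital payoff $X=x_0+\one_{\{B_T>y\}}$, where $x_0$ is chosen so that $\E[\xi_TX]=w_0$. With $\tau=T-t$, its replicating wealth is
\[
W_t=x_0+\Phi\Bigl(\frac{B_t-\theta\tau-y}{\sqrt\tau}\Bigr).
\]
The strategy is admissible, because $\E\pi_t^2=O(\tau^{-1/2})$. To see that it is efficient, let $X'\preceq_{\rm cx}X$ be attainable. Then $X'\in[x_0,x_0+1]$, and $X'$ has the same mean and price as $X$. Let $\xi^y$ be the value of $\xi_T$ at $B_T=y$. The variable $(\xi_T-\xi^y)(X'-X)$ is nonnegative and has mean zero, so $X'=X$.

Let $Z$ have density $\phi(\Phi(z))\Phi'(z)$, and let $N$ be an independent standard normal variable. Since $W_t$ is increasing in $B_t$,
\[
\Risk_\phi(W_t)=-x_0-\P\bigl(\sqrt t\,Z+\sqrt\tau N-\theta\tau>y\bigr).
\]
As $y$ is arbitrary, (i) implies that $\sqrt t\,Z+\sqrt\tau N-\theta\tau$ stochastically dominates $\sqrt T\,Z$. Take $0\le\chi\in C_c^\infty(\R)$, and test this dominance with a function whose derivative is $\chi(\cdot/\sqrt T)$. The variable $Z$ has all moments because $\phi\in L^2$, so a Taylor expansion at $\tau=0$ gives
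\[
\E[\chi'(Z)-(Z+a)\chi(Z)]\ge0 .
\]
For $\chi(z)=e^{az}\psi(z)/\Phi'(z)$, this reads
\[
\int_\R\phi(\Phi(z))e^{az}\psi'(z)\,dz\ge0\qquad\text{for all }0\le\psi\in C_c^\infty(\R).
\]
Since $\phi$ is right-continuous, (iii) follows.

Finally, let $\beta>0$ and suppose that (iii) fails. By the preceding argument, some efficient strategy in the market without endowment satisfies $\Risk_\phi(W_t)>\Risk_\phi(W_T)$ for some $t$. By Proposition~\ref{prop:dense}, the strict inequality persists for a regular strategy in a market with small endowment volatility $\beta'>0$. Multiply this strategy by $\beta/\beta'$. In the market with volatility $\beta$, the resulting wealth is $w_0+(\beta/\beta')(W-w_0)$. This affine transformation preserves both efficiency and the strict inequality, so (i) fails.
\end{proof}

\begin{remark}[Efficiency is needed]\label{rmk:inefficient}
Let $\beta=0$, let $\phi$ be any spectrum, and let $u_0$ be a point at which $\phi$ is positive and continuous. Replicate at $t=T/2$ a constant plus $-1$, $0$ or $1$, according as the rank of $B_t$ lies below, inside or above $(u_0-\varepsilon,u_0+\varepsilon)$. Afterwards, trade only on the middle event, holding $\pi=1$ until maturity or until the additional gain $G$ reaches $\pm1/2$. Its conditional mean $\overline G$ is positive, and
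\[
\Risk_\phi(W_T)-\Risk_\phi(W_t)=-2\varepsilon\bigl(\phi(u_0)\overline G+o(1)\bigr)<0
\]
for small $\varepsilon$. Thus no terminal spectral limit controls interim risk for all strategies.
\end{remark}

\subsection{Consequences for CVaR}

The spectrum of CVaR is constant on the tail, so it fails condition (iii) for every $\theta$, $T$ and $\beta$. Theorem~\ref{thm:char} identifies the smallest correction. With $z=\Phi^{-1}(1-\alpha)$, define
\[
\phi^\star(u)=\frac{\exp(-a\,\Phi^{-1}(u)-a^2/2)}{\Phi(z+a)}\,\one_{\{u<1-\alpha\}} .
\]

\begin{corollary}[Tilted CVaR]\label{cor:tilted}
For every $\beta\ge0$, $\Risk_{\phi^\star}$ is the smallest self-enforcing spectral risk measure that dominates $X\mapsto\CVaR_\alpha(-X)$. Every efficient strategy with $\Risk_{\phi^\star}(W_T)\le c$ satisfies $\CVaR_\alpha(-W_t)\le c$ for all $t\in[0,T]$.
\end{corollary}

\begin{proof}
If two spectra satisfy $\phi_1\ge\phi_2$ to the left of some $u_0$ and $\phi_1\le\phi_2$ to its right, then
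\[
\Risk_{\phi_1}(X)-\Risk_{\phi_2}(X)=\int_0^1(\phi_1-\phi_2)(u)\bigl(Q_X(u_0)-Q_X(u)\bigr)\,du\ge0 .
\]
Hence $\Risk_{\phi^\star}$ dominates CVaR. It is self-enforcing by Theorem~\ref{thm:char}, which also gives the last assertion.

Let $\Risk_\phi$ be self-enforcing and dominate CVaR. Testing with $X=-\one_E$, where $\P(E)=1-\alpha$, shows that $\phi$ vanishes on $[1-\alpha,1)$. By Theorem~\ref{thm:char}, $\phi/\phi^\star$ is nonincreasing on $(0,1-\alpha)$. The displayed inequality gives $\Risk_\phi\ge\Risk_{\phi^\star}$.
\end{proof}

For a standard normal wealth, tilted CVaR equals $a+\Phi'(z+a)/\Phi(z+a)$. With the parameters $\theta=0.4$, $T=1$ and $\alpha=0.95$ of \cite{HPS}, this is $2.20$, compared with $\kappa_\alpha=2.06$ for CVaR. The correction is thus about seven percent for a centered Gaussian position, and it is larger for positions whose losses lie far in the tail.

We close by showing that nontraded risk can restore discipline for CVaR itself when it is large relative to the traded position.

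\begin{corollary}\label{cor:endowment}
For every efficient $\pi$ and $0\le s<t\le T$,
\[
\CVaR_\alpha(-W_t)-\CVaR_\alpha(-W_s)\ge\beta\kappa_\alpha(\sqrt t-\sqrt s)-\theta\int_s^t\CVaR_\alpha(\pi_r)\,dr .
\]
In particular, interim CVaR is nondecreasing if $\pi\le\beta\kappa_\alpha/(2\theta\sqrt T)$ almost everywhere.
\end{corollary}

\begin{proof}
Apply \eqref{eq:evolution} with $\nu=\delta_{1-\alpha}/(1-\alpha)$. Use $\widehat\sigma_r\ge\beta$, and note that $\int_0^1\phi\,\widehat\pi_r\,du\le\CVaR_\alpha(\pi_r)$ by \eqref{eq:dual}. Both sides of the resulting inequality are continuous in $s$, $\beta$ and $\pi\in L^2_{\mathbb F}$, so Proposition~\ref{prop:dense} extends it to all efficient strategies. The last assertion follows from $\sqrt t-\sqrt s\ge(t-s)/(2\sqrt T)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A self-financing investor who optimizes against a binding terminal CVaR limit approaches that limit from above, unless position limits lead to a pathwise floor. In the Black--Scholes market, weighting the tail by the square of the pricing kernel removes this defect, and no smaller spectral correction does. The same correction works for every level of nontraded endowment risk, because optimal wealth satisfies a Gaussian isoperimetric inequality.

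The positive results assume constant coefficients, unrestricted positions and preferences over terminal wealth. They do not cover running costs or price impact. In particular, we do not decide whether the limit is violated in the specific incomplete and frictional calibrations of \cite{HPS}.

\end{document}
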